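# Sharp Additive Gaps for Cooperative Multiple Access Channels with Delayed CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case accuracy of the bounds of Zaidi and Shamai for the two-user discrete memoryless multiple access channel with degraded message sets and an i.i.d. state $S$ that the encoders learn strictly causally. All gaps are measured in the rate of the individual message. For every channel, the inner and outer bounds are within $H(S)/4$ of each other. Neither bound is closer than this to capacity in the worst case: on one family of channels the inner bound misses capacity by $(1/4-o(1))H(S)$, and on another the outer bound does.

We then consider separate links to the receiver, with the state acting only on the link of the encoder that has both messages. Here we give an outer bound that is within $(3-2\sqrt2)H(S)$ of a scheme in which that encoder ignores the state. This constant is also sharp, so it is the exact worst-case value of revealing the delayed state to that encoder. Finally, on some channels with separate links, an individual description of the state gains $(1/8-o(1))H(S)$ over cooperative compression. The extremal families have growing state alphabets.

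## I. Introduction

We study a state-dependent multiple access channel (MAC) in which Encoder 2 has a common message $W_c$, and Encoder 1 has both $W_c$ and an individual message $W_1$. The state sequence is i.i.d. and unknown to the receiver. In the *symmetric* model both encoders learn it with unit delay. In the *asymmetric* model only Encoder 2 does.

Zaidi and Shamai [1] gave inner bounds for both models, based on conveying a compressed version of the past states to the receiver. They also gave two outer bounds for the symmetric model, and they found its capacity region when the state is a function of the inputs and the output. The form of one outer bound led them to suggest that Encoder 1 gains little or nothing from sending a state description of its own. Two quantitative questions remain. How far from capacity can these bounds be? And how much can the state be worth to Encoder 1 when the two encoders cannot combine their signals?

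The answer to the first question is one quarter of the state entropy. A short argument shows that the gap never exceeds $H(S)/4$. The work lies in showing that either bound can be responsible for all of it. For the inner bounds we construct a channel on which Encoder 2 forwards the state uncoded and Encoder 1 selects, through the channel, the part that the receiver needs. For the outer bounds we remove this means of selection and prove a matching converse.

For the second question we let the encoders use separate links, the link of Encoder 2 being free of the state. The answer is then $(3-2\sqrt2)H(S)\approx0.1716\,H(S)$. The upper bound compares an arbitrary code with three compress-and-forward strategies and shows that they cannot all be poor. The lower bound uses a zero-error code in which Encoder 1 sends a message-dependent description of the state. On a variant of the same channel, this code exceeds the cooperative-compression inner bound by $(1/8-o(1))H(S)$. The gain from an individual description can therefore be a fixed fraction of the state entropy.

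### A. Related Work

Lapidoth and Steinberg [2], [3] and Li, Simeone and Yener [4] developed block-Markov state compression for MACs with independent messages. At $R_c=0$, the inner bound that we work with contains the improved bound of [3], which includes individual compressions (Remark 2). Channels in which an input decides which state component acts as noise appear in [3, Example 1] and [1, Example 2]. Our examples start from that idea.

With separate links, no common message and an uninformed Encoder 1, the model is that of Ahlswede and Han [5]; see also [6]–[9]. The closest earlier converse is due to Tandon and Ulukus [8]. Our Proposition 1 extends it to an informed Encoder 1 and a common message. For suitable parameters, their erasure example [8, Section VI] already has capacity $H(S)/4$ below the cut-set bound. Our Example 2 shows that the refined outer bound of [1] can be equally loose.

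Additive approximations are familiar for Gaussian networks [10], and limits on their accuracy were recently studied in [11]. Randomly erased descriptions were used for relaying in [12], and the use of a MAC to compute a function of its inputs is the subject of [13]. Our Lemma 2 combines the collision estimate behind the leftover hash lemma [14] with a Shearer-type inequality [15].

### B. Outline and Notation

Section II states the model and the known bounds. Section III treats general channels, and Section IV treats separate links. Section V concludes, and the longer proofs are in the Appendix.

All alphabets are finite, there are no input costs, and logarithms are to base 2. We write $A\leftrightarrow B\leftrightarrow C$ for a Markov chain, $x^+=\max\{x,0\}$, and $\oplus$ for bitwise addition modulo 2.

## II. Problem Setup

A channel consists of a state law $Q_S$ and a memoryless transition law $P_{Y|X_1,X_2,S}$. The states are i.i.d. The messages $W_c$ and $W_1$ are uniform, have rates $R_c$ and $R_1$, and are independent of each other and of the states.

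**Definition 1.** At time $i$, Encoder 2 sends a function of $(W_c,S^{i-1})$. Encoder 1 sends a function of $(W_c,W_1,S^{i-1})$ in the symmetric model, and a function of $(W_c,W_1)$ in the asymmetric model. The receiver estimates both messages from $Y^n$. The capacity regions $\mathcal C_{\rm sym}$ and $\mathcal C_{\rm asym}$ are the closures of the sets of pairs $(R_c,R_1)$ attainable with vanishing average error probability.

We first recall the inner bounds. For a law
$$Q_S\,P_{U,X_1,X_2}\,P_{V|S,U,X_2}\,P_{Y|X_1,X_2,S},\tag{1}$$
consider the inequalities
$$R_1\le I(X_1;Y|U,V,X_2),\tag{2a}$$
$$R_c+R_1\le I(X_1,X_2;Y)-I(V;S|U,X_1,X_2,Y),\tag{2b}$$
$$R_1\le I(X_1,X_2;Y|U)-I(V;S|U,X_1,X_2,Y).\tag{2c}$$
Let $\mathcal R_{\rm sym}$ be the closure of the set of nonnegative pairs that satisfy (2a) and (2b) for some law (1). Define $\mathcal R_{\rm asym}$ in the same way, but also require (2c) and $X_1\leftrightarrow U\leftrightarrow X_2$.

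Under (1), the chain rule gives
$$I(V;S|U,X_1,X_2,Y)=I(V;S|U,X_2)-I(V;Y|U,X_1,X_2).\tag{3}$$
Hence $\mathcal R_{\rm asym}$ is the inner bound on $\mathcal C_{\rm asym}$ of [1, Theorem 5]. With $U$ constant, (2a) and (2b) give the inner bound on $\mathcal C_{\rm sym}$ of [1, Theorem 3]. Applying that theorem with $(U,X_2)$ as the input of Encoder 2 shows that all of $\mathcal R_{\rm sym}$ is achievable. Allowing $U$ only strengthens our lower bounds on the gaps.

*Remark 1.* Theorem 3 of [1] carries the side condition $I(V,X_2;Y)\ge I(V,X_2;S)$, which, as noted in [1], can be dropped. Indeed, the condition says that the right side of (2b) is at least that of (2a), and it holds for constant $V$. If it fails, erase $V$ at random, with a probability that makes the two sides equal. This does not decrease the right side of (2b), so no rate pair is lost. □

*Remark 2.* The scheme of [3, Theorem 2] uses, besides a common description $V$, a compression $V_k$ of $(S,X_k)$ at each encoder. It gives no individual rate beyond $\mathcal R_{\rm sym}$. Subtract (11a) from (7) in [3], and use
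$$I(X_1;V_1|U,X_2,V,V_2,Y)\le I(X_1,S;V_1|V,V_2,Y).$$
This yields (2a) with $(V,V_2)$ in place of $V$. Subtracting (11g) from (10) in [3] yields $R_1\le I(X_1,X_2;Y)-I(V,V_1,V_2;S|X_1,X_2,Y)$, which implies (2b) at $R_c=0$. □

Next, let $\mathcal O$ be the intersection of the two outer bounds on $\mathcal C_{\rm sym}$ given in [1]. The first [1, Proposition 1] requires
$$R_1\le I(X_1;Y|X_2,S),\qquad R_c+R_1\le I(X_1,X_2;Y)\tag{4}$$
for some inputs independent of $S$. The second [1, Theorem 2] requires (2a), (2b) and the side condition of Remark 1, with $U$ constant and with $V$ drawn from an arbitrary $P_{V|S,X_1,X_2}$. Thus
$$\mathcal R_{\rm asym}\subseteq\mathcal R_{\rm sym}\subseteq\mathcal C_{\rm sym}\subseteq\mathcal O,\qquad \mathcal R_{\rm asym}\subseteq\mathcal C_{\rm asym}\subseteq\mathcal C_{\rm sym}.\tag{5}$$

Put $C_{\rm sum}=\max I(X_1,X_2;Y)$. All five regions lie in the triangle $R_c+R_1\le C_{\rm sum}$. All contain $(R_c,0)$ for $0\le R_c\le C_{\rm sum}$, as is seen by taking $U=(X_1,X_2)$ and $V$ constant. It is therefore natural to compare them along the individual rate.

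**Definition 2.** For two of these regions with $\mathcal A\supseteq\mathcal B$, their *gap* is
$$\Delta(\mathcal A,\mathcal B)=\inf\big\{\delta\ge0:\ (R_c,(R_1-\delta)^+)\in\mathcal B\ \text{ for all }(R_c,R_1)\in\mathcal A\big\}.$$

## III. General Channels

### A. The Capacity Region to Within a Quarter of the State Entropy

**Theorem 1.** For every channel,
$$\Delta(\mathcal O,\mathcal R_{\rm sym})\le\tfrac14H(S),\qquad \Delta(\mathcal C_{\rm asym},\mathcal R_{\rm asym})\le\tfrac14H(S).$$
The first inequality holds even if $U$ is required to be constant in $\mathcal R_{\rm sym}$.

**Proof:** See Appendix A.

For a binary state, both capacity regions are thus known to within a quarter of a bit, whatever the input and output alphabets.

### B. Tightness of the Constant

All our examples use the following objects. Fix integers $0<p<q$ and put $\mu=p/q$. Let $\ell\ge q^2$ be a growing integer and put $N=\ell^2$. Constants in $O(\cdot)$ depend only on $p$ and $q$.

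A *table of width $w$* is a list $K=(K(0),\dots,K(q-1))$ of $w$-bit strings. For $j\in\mathbb Z_q$, its $j$th *window* is the $pw$-bit string
$$K[j]=(K(j),\dots,K(j+p-1)),$$
with indices taken modulo $q$. Each entry lies in a fraction $\mu$ of the windows. Windows will be selected by a hash function with a short seed.

**Lemma 1.** There are maps $h_1,\dots,h_{\ell^7}$ from the binary strings of length at most $N$ to $\mathbb Z_q$ such that, for a uniform seed $\sigma\in\{1,\dots,\ell^7\}$ and all $d\ne d'$,
$$\Pr\{h_\sigma(d)=h_\sigma(d')\}\le 1/q+\ell^{-2}.\tag{6}$$

**Proof:** Choose the maps independently and uniformly. By Hoeffding's inequality, a given pair violates (6) with probability at most $e^{-2\ell^3}$. There are fewer than $2^{2\ell^2+1}$ pairs, so the union bound is less than one. □

We fix such maps. In Examples 1 and 2 we take $p=1$, $q=2$ and $S=(\sigma,K)$, where $\sigma$ is a uniform seed and $K$ is an independent uniform table of width $\ell$. Thus $H(S)=2\ell+7\log\ell$.

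**Example 1.** Encoder 1 sends $X_1=(D,D',A)$, where $D$ and $D'$ have $N$ bits each and $A$ has $\ell$ bits. Encoder 2 sends $X_2=(\tau,Z)$, where $\tau$ is a seed and $Z$ is a table of width $\ell$. The output is
$$Y=\big(\sigma,\ D,\ A\oplus K[h_\sigma(D)],\ Z[h_\tau(D')]\big).$$

*Claim 1:* In Example 1, both capacity regions equal the triangle $R_c+R_1\le N+\ell$. Every pair in $\mathcal R_{\rm sym}$ has $R_1\le N+\ell/2+O(\log\ell)$.

**Example 2.** Encoder 1 sends $X_1=(D,A)$, with $D$ and $A$ as above. Encoder 2 sends an $\ell$-bit string $X_2$. The output is $Y=(Y_1,Y_2)$, where
$$Y_1=\big(\sigma,\ D,\ A\oplus K[h_\sigma(D)]\big),\qquad Y_2=X_2.$$

*Claim 2:* In Example 2, $(0,N+\ell)\in\mathcal O$. Every pair in $\mathcal C_{\rm sym}$ has $R_1\le N+\ell/2+O(\log\ell)$.

Both claims are proved in Appendix E.

**Theorem 2.** With suprema over all channels with $H(S)>0$,
$$\sup\frac{\Delta(\mathcal C_{\rm sym},\mathcal R_{\rm sym})}{H(S)}=\sup\frac{\Delta(\mathcal C_{\rm asym},\mathcal R_{\rm asym})}{H(S)}=\sup\frac{\Delta(\mathcal O,\mathcal C_{\rm sym})}{H(S)}=\frac14.$$

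**Proof:** Theorem 1 and (5) give the upper bounds. In Example 1 the first two gaps are at least $\ell/2-O(\log\ell)$. In Example 2 the same holds for the third. Divide by $H(S)=2\ell+7\log\ell$ and let $\ell\to\infty$. □

*Remark 3.* In both examples a high individual rate forces $D$ to carry private information. Encoder 2 then cannot tell which half of $K$ the receiver needs, and about half of any description is wasted. In Example 1 it can offer both halves and let Encoder 1 choose. In Example 2 it cannot, although the outer bound allows $V$ to depend on $X_1$ as if it could. □

## IV. Channels with Separate Links

A channel has *separate links* if $Y=(Y_1,Y_2)$ and
$$P_{Y|X_1,X_2,S}=P_{Y_1|X_1,S}\,P_{Y_2|X_2}.$$
Let $C_0$ be the capacity of $P_{Y_2|X_2}$. Example 2 is of this form, so the bounds of [1] cannot give an accuracy better than $H(S)/4$ on this class. A different converse is needed.

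### A. Outer Bound on the Capacity Region

Consider laws of the form
$$Q_S\,P_U\,P_{X_1|U}\,P_{V|U,S}\,P_{Y_1|X_1,S}\tag{7}$$
and the inequalities
$$R_1\le I(X_1;Y_1|U,S),\tag{8a}$$
$$R_1\le I(U,V,X_1;Y_1),\tag{8b}$$
$$R_c+R_1\le I(U,V,X_1;Y_1)+C_0-I(V;S|U),\tag{8c}$$
$$I(V;S|U)\le C_0.\tag{8d}$$

**Proposition 1.** Let the channel have separate links, let $(R_c,R_1)\in\mathcal C_{\rm sym}$, and let $\epsilon>0$. Then $(R_c,R_1-\epsilon)$ satisfies (8a)–(8d) for some law (7). For pairs in $\mathcal C_{\rm asym}$, the same holds with (8b) strengthened to
$$R_1\le I(V,X_1;Y_1|U).\tag{8e}$$

**Proof:** See Appendix B.

### B. A Smaller Gap

**Theorem 3.** For every channel with separate links,
$$\Delta(\mathcal C_{\rm sym},\mathcal R_{\rm asym})\le(3-2\sqrt2)\,H(S).$$

**Proof:** See Appendix C.

*Remark 4.* The proof mixes three strategies: describing nothing, describing the whole state, and using the auxiliary variables of Proposition 1. The last can be poor when $I(U;Y_1|S)$ or $I(S;Y_1)$ is large. But the first of these quantities raises the rate obtained by describing the whole state, and the second lowers the cost of doing so. The constant results from this balance. □

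### C. The Value of the State at Encoder 1

**Example 3.** Let $p$ and $q$ be as in Section III-B, and let $w,w'\le q\ell$ be positive integers. Put $L=pw$ and $L'=pw'$.

The state is $S=(\sigma,K,K')$, with independent uniform components, where $K$ and $K'$ are tables of widths $w$ and $w'$. Thus
$$H(S)=q(w+w')+7\log\ell.$$
Encoder 1 sends $X_1=(D,A,Z,J,A')$. Here $D$, $A$ and $A'$ have $N$, $L$ and $L'$ bits, $Z$ is a table of width $w$, and $J\in\mathbb Z_q$. Its output is
$$Y_1=\big(\sigma,\ D,\ A\oplus K[h_\sigma(D)],\ Z[J],\ A'\oplus K'[h_\sigma(Z)]\big).$$
The table $Z$ has $qw\le N$ bits, so $h_\sigma(Z)$ is defined. Encoder 2 has a noiseless link of $L'$ bits.

*Claim 3:* In Example 3, $\mathcal C_{\rm sym}$ is the triangle $R_c+R_1\le N+L+L'$. The bound
$$R_1\le N+L+\mu L'+O(\log\ell)\tag{9}$$
holds throughout $\mathcal C_{\rm asym}$ if $(1-\mu)L'\le L$, and throughout $\mathcal R_{\rm sym}$ if $L'\le L$.

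The claim is proved in Appendix E.

**Theorem 4.** With suprema over all channels with separate links and $H(S)>0$,
$$\sup\frac{\Delta(\mathcal C_{\rm sym},\mathcal C_{\rm asym})}{H(S)}=3-2\sqrt2,\tag{10}$$
and
$$\frac18\le\sup\frac{\Delta(\mathcal C_{\rm sym},\mathcal R_{\rm sym})}{H(S)}\le3-2\sqrt2.\tag{11}$$
In particular, the constant in Theorem 3 cannot be lowered.

**Proof:** Theorem 3 and (5) give the upper bounds.

For (10), take $w=(q-p)\ell$ and $w'=q\ell$ in Example 3. Then $(1-\mu)L'=L=p(q-p)\ell$, and by Claim 3 the gap is at least $L-O(\log\ell)$. As $\ell\to\infty$, the ratio of this quantity to $H(S)$ tends to
$$\frac{p(q-p)}{q(2q-p)}=\frac{\mu(1-\mu)}{2-\mu}.$$
This tends to $3-2\sqrt2$ as $\mu\to2-\sqrt2$ through rational values.

For (11), take $p=1$, $q=2$ and $w=w'=\ell$. The gap is at least $\ell/2-O(\log\ell)$, and $H(S)=4\ell+7\log\ell$. □

*Remark 5.* Encoder 1 could use $Z[J]$ to send $L$ fresh bits. Encoder 2 would then be unable to predict $Z$, and only a fraction $\mu$ of its link would be useful. The optimal code instead sets $Z$ equal to the previous table $K$, and lets $J$ point to the window that masked the previous $A$. This also delivers $L$ message bits, but it leaves $Z$ known to Encoder 2. Since $J$ depends on $W_1$, the string $Z[J]$ is an individual description of the state. □

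## V. Concluding Remarks

In the additive sense, the inner and outer bounds of [1] for strictly causal states can each be improved by up to one quarter of the state entropy, and by no more. With separate links, delayed state information at Encoder 1 is worth at most $(3-2\sqrt2)H(S)$, and this constant is again exact.

Two questions are left open. We have not determined the supremum in (11), which measures the gain beyond cooperative compression on separate links. Also, our examples approach the constants as the state alphabet grows, and smaller constants may hold for a fixed state law.

## Appendix

In the converse proofs we use Fano's inequality in the form
$$n(R_1-\epsilon_n)\le I(W_1;Y^n|W_c),\qquad n(R_c+R_1-\epsilon_n)\le I(W_c,W_1;Y^n),$$
where $\epsilon_n\to0$. We write $T$ for an independent uniform time index. A channel variable without a time index is taken at time $T$.

### A. Proof of Theorem 1

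Fix $P_{U,X_1,X_2}$, with $(U,X_1,X_2)$ independent of $S$, and put
$$a=I(X_1;S|U,X_2,Y),\qquad b=H(S|U,X_1,X_2,Y).$$
Then $a+b=H(S|U,X_2,Y)\le H(S)$. By independence,
$$I(X_1;Y|U,X_2,S)=I(X_1;Y,S|U,X_2)=I(X_1;Y|U,X_2)+a.$$
Using an independent coin, let $V$ equal $S$ with probability $\lambda$ and an erasure symbol otherwise. Then
$$I(X_1;Y|U,V,X_2)=I(X_1;Y|U,X_2,S)-(1-\lambda)a,\qquad I(V;S|U,X_1,X_2,Y)=\lambda b.$$
Take $\lambda=a/(a+b)$, or any $\lambda$ if $a=b=0$. The two losses $(1-\lambda)a$ and $\lambda b$ are then equal, and are at most $(a+b)/4\le H(S)/4$. The right sides of (2a), (2b) and (2c) are therefore within $H(S)/4$ of
$$I(X_1;Y|U,X_2,S),\qquad I(X_1,X_2;Y),\qquad I(X_1,X_2;Y|U),\tag{A-1}$$
respectively. Taking $U$ constant and comparing with (4) proves the first assertion.

Now take a code for the asymmetric model and let $U=(W_c,T)$. Given $W_c$, the input $X_{1,i}$ is a function of $W_1$ and the input $X_{2,i}$ is a function of $S^{i-1}$. Hence $X_1\leftrightarrow U\leftrightarrow X_2$, and $(U,X_1,X_2)$ is independent of $S$. We have
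$$I(W_1;Y^n|W_c)\le I(W_1;Y^n|W_c,S^n)\le\sum_i\big[H(Y_i|W_c,X_{2,i},S_i)-H(Y_i|X_{1,i},X_{2,i},S_i)\big],$$
and the last sum is $nI(X_1;Y|U,X_2,S)$. Since $S_i$ is independent of the messages and of the past,
$$H(Y^n|W_c,W_1)\ge\sum_iH(Y_i|W_c,W_1,S^{i-1},Y^{i-1})=nH(Y|X_1,X_2).$$
Also $H(Y^n)\le nH(Y)$ and $H(Y^n|W_c)\le nH(Y|U)$. So, up to $\epsilon_n$, the three quantities in (A-1) bound $R_1$, $R_c+R_1$ and $R_1$, respectively. The second assertion follows because $\mathcal R_{\rm asym}$ is closed. □

### B. Proof of Proposition 1

Let $M=Y_2^n$. Because the links are separate, $W_1$ is independent of $(W_c,S^n,M)$. Define

- $U_i=(W_c,S^{i-1})$ and $V_i=M$ in the symmetric model;
- $U_i=W_c$ and $V_i=(M,S^{i-1})$ in the asymmetric model.

In both models, $U_i$ is independent of $S_i$, and $X_{1,i}$ is a function of $(W_1,U_i)$. The noise of the first link affects neither the inputs nor $M$. Consequently $U=(U_T,T)$ and $V=V_T$ give a law of the form (7).

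Put $\rho=I(V;S|U)$. The states are i.i.d., so in both models $n\rho=I(M;S^n|W_c)$. Hence
$$I(W_c;M)+n\rho=I(W_c,S^n;M)\le I(X_2^n;Y_2^n)\le nC_0,\tag{B-1}$$
which gives (8d).

Given $(W_c,W_1,M,S^{i-1},Y_1^{i-1})$, the input $X_{1,i}$ is fixed. The conditional law of $S_i$ is $P_{S_i|U_i,V_i}$, because $W_1$ and the past noise of the first link are independent of $(W_c,S^n,M)$. Therefore
$$H(Y_1^n|W_c,W_1,M)\ge\sum_iH(Y_{1,i}|W_c,W_1,M,S^{i-1},Y_1^{i-1})=nH(Y_1|U,V,X_1).\tag{B-2}$$
It follows that
$$I(W_1;Y_1^n,M|W_c)=I(W_1;Y_1^n|W_c,M)\le n\big[H(Y_1|W_c,T)-H(Y_1|U,V,X_1)\big].$$
This gives (8b). In the asymmetric model $U=(W_c,T)$, so it gives (8e).

By (B-1) and (B-2),
$$I(W_c,W_1;Y_1^n,M)=I(W_c;M)+I(W_c,W_1;Y_1^n|M)\le n(C_0-\rho)+nI(U,V,X_1;Y_1),$$
which gives (8c).

Finally, $M$ is independent of $(W_1,Y_1^n)$ given $(W_c,S^n)$. Thus
$$I(W_1;Y_1^n,M|W_c)\le I(W_1;Y_1^n|W_c,S^n)\le\sum_i\big[H(Y_{1,i}|U_i,S_i)-H(Y_{1,i}|X_{1,i},S_i)\big],$$
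which gives (8a). □

### C. Proof of Theorem 3

*1) Achievable pairs.* To a law (7), associate the rate and the cost
$$r=I(X_1;Y_1|U,V),\qquad c=I(V;S|U,Y_1).$$
Since $X_1\leftrightarrow U\leftrightarrow V$, we have $r=I(X_1;Y_1|U)+I(X_1;V|U,Y_1)$. Since $V\leftrightarrow(U,S)\leftrightarrow(X_1,Y_1)$, we have $c=I(X_1;V|U,Y_1)+I(V;S|U,X_1,Y_1)$. Hence
$$r-c=I(X_1;Y_1|U)-I(V;S|U,X_1,Y_1).$$
Let $X_2$ achieve $C_0$ and be independent of $(S,U,V,X_1)$. The right side of (2a) is then $r$, that of (2c) is $r-c+C_0$, and that of (2b) is at least $r-c+C_0$. So $\mathcal R_{\rm asym}$ contains every nonnegative pair with
$$R_1\le r,\qquad R_c+R_1\le r-c+C_0.\tag{C-1}$$
The set of attainable pairs $(r,c)$ is convex, because a time-sharing variable can be included in $U$.

*2) Three strategies.* Fix a law (7) and real numbers $R_c,R_1$ that satisfy (8a)–(8c). Put
$$B=I(U,V,X_1;Y_1),\qquad \rho=I(V;S|U),\qquad t=\rho-B+R_1,$$
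$$a=I(U;Y_1|S),\qquad b=I(S;Y_1).$$
For $\lambda\in[0,1]$, let $\Lambda=R_1+\lambda(R_c-C_0)$. Using (8c) and then (8b),
$$\Lambda\le R_1-\lambda t\le B-\lambda\rho.\tag{C-2}$$
For a strategy $(r_k,c_k)$, the weighted shortfall in the two constraints (C-1) is
$$G_k=(1-\lambda)(R_1-r_k)+\lambda(R_c+R_1-r_k+c_k-C_0)=\Lambda-r_k+\lambda c_k.$$
Each of the following strategies keeps the joint law of $(S,X_1,Y_1)$.

*Strategy 0: replace $U$ and $V$ by constants.* Under the original law,
$$I(U,V;Y_1|X_1)\le I(U,V;S|X_1)=\rho.$$
So $r_0=I(X_1;Y_1)\ge B-\rho=R_1-t$, while $c_0=0$. By (C-2),
$$G_0\le(1-\lambda)t.\tag{C-3}$$

*Strategy 1: keep $U$ and $V$.* Here $r_1=B-I(U,V;Y_1)$ and $c_1=\rho-I(V;Y_1|U)$. By (C-2),
$$G_1\le(1-\lambda)I(U,V;Y_1)+\lambda I(U;Y_1).$$
Data processing gives $I(U,V;Y_1)\le I(U,S;Y_1)=a+b$. Since $U$ is independent of $S$, we also have $I(U;Y_1)\le I(U;Y_1,S)=a$. Thus
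$$G_1\le a+(1-\lambda)b.\tag{C-4}$$

*Strategy 2: replace $U$ by a constant and $V$ by $S$.* By (8a),
$$r_2=I(X_1;Y_1|S)=a+I(X_1;Y_1|U,S)\ge a+R_1.$$
Also $c_2=H(S)-b$. By (C-2),
$$G_2\le\lambda\big(H(S)-b-t\big)-a.\tag{C-5}$$

*3) Combining the strategies.* Let $0<\lambda<1$ and $\nu=\min\{\lambda,1-\lambda\}$. Multiply (C-3), (C-4) and (C-5) by $\lambda$, $\nu$ and $1-\lambda$, respectively, and add. The terms in $t$ cancel. The coefficient of $a$ is $\nu-(1-\lambda)\le0$, and that of $b$ is $(1-\lambda)(\nu-\lambda)\le0$. Therefore
$$\lambda G_0+\nu G_1+(1-\lambda)G_2\le\lambda(1-\lambda)H(S)=\nu(1-\nu)H(S).$$
The weights sum to $1+\nu$, so
$$\min_kG_k\le\frac{\nu(1-\nu)}{1+\nu}H(S)=\Big(3-(1+\nu)-\frac2{1+\nu}\Big)H(S)\le(3-2\sqrt2)H(S).$$
The bound also holds at the endpoints, since $G_2\le0$ when $\lambda=0$ and $G_0\le0$ when $\lambda=1$.

Apply the minimax theorem to the matrix of shortfalls, which has one row for each constraint in (C-1) and one column for each strategy. It gives a mixture of the three strategies for which both shortfalls are at most $(3-2\sqrt2)H(S)$.

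Now let $(R_c,R_1)\in\mathcal C_{\rm sym}$ and $\epsilon>0$. By Proposition 1, the argument applies to $(R_c,R_1-\epsilon)$. Hence
$$\big(R_c,\ (R_1-\epsilon-(3-2\sqrt2)H(S))^+\big)\in\mathcal R_{\rm asym}.$$
This follows from step 1 if the second coordinate is positive, and from $R_c\le C_{\rm sum}$ if it is zero. Let $\epsilon\to0$. □

### D. A Lemma on Hashed Windows

We use the notation of Section III-B. The lemma says that a predictable string carries little information, while an unpredictable string makes only about a fraction $\mu$ of any description useful.

**Lemma 2.** Let $U$, $\sigma$ and $K$ be independent, where $\sigma$ is a uniform seed and $K$ is a uniform table of width $w\le q\ell$. Let $D$ be a random string of length at most $N$, and suppose that $D\leftrightarrow U\leftrightarrow(V,\sigma,K)$. Call $D$ *heavy* if $P_{D|U}(D|U)>\ell^{-2}$, and let $\alpha$ be the probability of this event.

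1. If $E$ takes at most $2^m$ values, and at most $q$ values for each value of $D$, then
$$H(E|U)\le(1-\alpha)m+\log(2q\ell^2).$$
2. We have
$$I(V;K[h_\sigma(D)]\mid U,D,\sigma)\le\mu I(V;K|U,\sigma)+\alpha(1-\mu)pw+\sqrt2\,pq^2.$$

**Proof:** Both bounds are affine in $\alpha$, so it suffices to prove them for a fixed value of $U$, which we suppress.

There are fewer than $\ell^2$ heavy values of $D$. Conditioning on whether $D$ is heavy gives
$$H(E)\le1+\alpha\log(q\ell^2)+(1-\alpha)m,$$
which proves part 1.

For part 2, let $\pi_\sigma(j)$ be the probability, for a fixed seed, that $D$ is not heavy and $h_\sigma(D)=j$. These numbers sum over $j$ to $1-\alpha$. By (6),
$$\mathbb E_\sigma\sum_j\pi_\sigma(j)^2\le(1-\alpha)^2\Big(\frac1q+\ell^{-2}\Big)+\sum_{d\text{ not heavy}}P_D(d)^2\le\frac{(1-\alpha)^2}q+2\ell^{-2}.$$
Equivalently, $\mathbb E_\sigma\sum_j(\pi_\sigma(j)-(1-\alpha)/q)^2\le2\ell^{-2}$. So the deviation $\eta_\sigma=\max_j|\pi_\sigma(j)-(1-\alpha)/q|$ satisfies $\mathbb E\,\eta_\sigma\le\sqrt2/\ell$.

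Now condition on the seed as well, and put
$$\iota_k=I(V;K(k)\mid K(0),\dots,K(k-1))\in[0,w].$$
These numbers sum to $I(V;K)$. The entries of $K$ are independent, so removing some of them from the conditioning cannot increase this mutual information. The chain rule therefore bounds $I(V;K[j])$ by the sum of $\iota_k$ over the positions $k$ in window $j$.

Let $\theta_k$ be the probability that window $h_\sigma(D)$ contains position $k$. Let $\alpha_k$ be the probability that this happens and $D$ is heavy. Then $\alpha_k\le\alpha$ and $\sum_k\alpha_k=p\alpha$. Position $k$ lies in $p$ windows, so
$$\theta_k\le\mu(1-\alpha)+p\eta_\sigma+\alpha_k\le\mu+(1-\mu)\alpha_k+p\eta_\sigma.$$
Since $D$ is independent of $(V,K)$,
$$I(V;K[h_\sigma(D)]\mid D)\le\sum_k\theta_k\iota_k\le\mu I(V;K)+(1-\mu)p\alpha w+pqw\,\eta_\sigma.$$
Average over the seed and use $w\le q\ell$. □

### E. Analysis of Examples 1–3

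*1) Preliminaries.* In each example the output has two parts. The *masked* part consists of $\sigma$ and the components formed with $\oplus$. It is uniform whatever the inputs. The rest is the *clear* part, which is a function of the inputs. Hence $C_{\rm sum}$ is the length of the clear part. This is $N+\ell$ in Examples 1 and 2, and $N+L+L'$ in Example 3.

In evaluating $\mathcal R_{\rm sym}$ we may replace $U$ by $(U,X_2)$, since this changes neither (2a) nor (2b). Then $X_2$ is a function of $U$, the variable $U$ is independent of $S$, and $X_1\leftrightarrow U\leftrightarrow(V,S)$. Put
$$f=I(X_1;Y|U),\qquad g=I(V;Y|U,X_1),\qquad \rho=I(V;S|U).$$
Inequality (2a) gives $R_1\le f+g$. Inequality (2b), with (3), gives $R_1\le C_{\rm sum}-\rho+g$. Thus
$$R_1\le(1-\mu)f+\mu C_{\rm sum}+g-\mu\rho.\tag{E-1}$$

When we use a law (7), we define $f$ and $g$ with $Y_1$ in place of $Y$. In both settings, $f$ is the entropy, given $U$, of the clear part of the relevant output. Likewise $g$ is the information that $V$ gives about the seed and the selected windows of the state, given $(U,X_1)$. Since $X_1\leftrightarrow U\leftrightarrow(V,S)$, conditioning on all of $X_1$ in Lemma 2 is equivalent to conditioning on the hashed string alone. Throughout, $\alpha$ is the probability that $D$ is heavy. We omit the arbitrarily small $\epsilon$ of Proposition 1.

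In Examples 1 and 2, Lemma 2 and $H(\sigma)=7\log\ell$ give
$$H(D|U)\le(1-\alpha)N+O(\log\ell),\qquad g\le\frac\rho2+\frac{\alpha\ell}2+O(\log\ell).\tag{E-2}$$

*2) Proof of Claim 1.* Use the channel $n+1$ times, with message $W_1=(D_i,A_i)_{i\le n}$. At time $i+1$, Encoder 1 sets $D'_{i+1}=D_i$, and Encoder 2 sends $(\tau_{i+1},Z_{i+1})=(\sigma_i,K_i)$. Unspecified inputs are fixed arbitrarily. The last output component at time $i+1$ is the mask of $A_i$, so decoding is free of error. Encoder 1 does not use the state. Thus $(0,N+\ell)\in\mathcal C_{\rm asym}$, and time sharing with $(C_{\rm sum},0)$ gives the whole triangle.

For the bound on $\mathcal R_{\rm sym}$, note that $U$ determines $Z$. Given $U$, the last output component therefore takes at most two values, so $f\le H(D|U)+1$. By (E-1) and (E-2),
$$R_1\le\frac{(1-\alpha)N}2+\frac{N+\ell}2+\frac{\alpha\ell}2+O(\log\ell)\le N+\frac\ell2+O(\log\ell).\qquad\square$$

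*3) Proof of Claim 2.* Take independent uniform inputs. Both bounds in (4) then equal $N+\ell$.

For the second outer bound, take $V=K[h_\sigma(D)]$. This variable is independent of the inputs, and $(V,Y)$ determines $X_1$. So the right side of (2a) is $N+\ell$. Also $(X_1,Y)$ determines $V$, so the right side of (2b) is $N+\ell$. The side condition holds because
$$I(V,X_2;Y)\ge H(X_2)=\ell\ge I(V;S)=I(V,X_2;S).$$
Hence $(0,N+\ell)\in\mathcal O$.

For the converse, apply Proposition 1. If $\alpha\ge1/\ell$, then $\alpha N\ge\ell$, and (8a) and (E-2) give
$$R_1\le H(D|U)+\ell\le N+O(\log\ell).$$
If $\alpha<1/\ell$, note that $U\leftrightarrow X_1\leftrightarrow Y_1$ under (7). Then (8b), (8d) and (E-2) give
$$R_1\le I(X_1;Y_1)+g\le N+\frac\ell2+O(\log\ell).\qquad\square$$

*4) Proof of Claim 3.* Use the channel $n+1$ times, with message $W_1=(D_i,A_i,A_i')_{i\le n}$. Encoder 1 takes $Z_1$ and $J_1$ to be constants, and for $1\le i\le n$ it sets
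$$Z_{i+1}=K_i,\qquad J_{i+1}=h_{\sigma_i}(D_i).$$
At time $i+1$, Encoder 2 sends $K_i'[h_{\sigma_i}(Z_i)]$, which is a function of $S^i$. The receiver obtains the mask of $A_i$ as $Z_{i+1}[J_{i+1}]$, and the mask of $A_i'$ from Encoder 2. Thus $(0,N+L+L')\in\mathcal C_{\rm sym}$, and time sharing gives the whole triangle.

For the upper bounds, let $\alpha'$ be the probability that $Z$ is heavy. For each $Z$, the string $Z[J]$ takes at most $q$ values. Part 1 of Lemma 2 gives
$$f=H(D,Z[J]\mid U)\le(1-\alpha)N+(1-\alpha')L+O(\log\ell).\tag{E-3}$$
By the chain rule,
$$g\le H(\sigma)+I(V;K[h_\sigma(D)]\mid U,X_1,\sigma)+I(V,K;K'[h_\sigma(Z)]\mid U,X_1,\sigma).$$
Apply part 2 of Lemma 2 to the last two terms. In the last one, $(V,K)$, $K'$ and $Z$ play the roles of $V$, $K$ and $D$. Since $K$ and $K'$ are independent given $(U,\sigma)$,
$$I(V;K|U,\sigma)+I(V,K;K'|U,\sigma)=I(V;K,K'|U,\sigma)\le\rho.$$
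Therefore
$$g\le\mu\rho+(1-\mu)(\alpha L+\alpha'L')+O(\log\ell).\tag{E-4}$$

For $\mathcal C_{\rm asym}$, inequalities (8e) and (8d) give $R_1\le f+g$ and $\rho\le L'$. With (E-3) and (E-4),
$$R_1\le N+L+\mu L'+\alpha\big((1-\mu)L-N\big)+\alpha'\big((1-\mu)L'-L\big)+O(\log\ell).$$
Since $L\le N$, this proves (9) when $(1-\mu)L'\le L$.

For $\mathcal R_{\rm sym}$, substitute (E-3) and (E-4) into (E-1):
$$R_1\le N+L+\mu L'+(1-\mu)\big[\alpha(L-N)+\alpha'(L'-L)\big]+O(\log\ell).$$
This proves (9) when $L'\le L$. □
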